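# NEARLY MINIMIZING MANY AVERAGE RISKS AT ONCE IN GAUSSIAN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

The weighted focused information criterion (wFIC) estimates the average risk of each candidate model under one weight function. The estimator it selects need not come close to the smallest of these risks. We work in the Gaussian limit experiment of that method, with known variance matrix, $q$ optional parameters, and $M$ candidate models. For any $N$ weight functions, overlapping or not, we prove that a single estimator exists whose risk under each of them exceeds that of the best model for that weight function by at most $71\rho\log(MN)\{\log(MNq)\}^{1/2}$. Here $\rho$ is the largest eigenvalue of the corresponding weighted variance matrix. A second bound, $12\rho^*\log(MN)$, uses a possibly larger scale $\rho^*$ and is of optimal order in the worst case. These are existence results. For one weight function, an explicit model average exceeds the best risk by at most 20 times the sum of the $\lceil\log M\rceil$ largest eigenvalues, which is the optimal worst-case order for every spectrum.

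## 1. INTRODUCTION

A fitted regression is usually put to several uses. It may be read for women and for men, for the young and for the old, and inside a window moving along a covariate. Each use has its own best model. When the strata overlap, choosing a model for each of them gives conflicting estimates for the same individual.

Claeskens and Hjort (2008), henceforth CH, treat one use at a time. Given a weight function, they derive the limiting average risk of each submodel, estimate it by the wFIC, and give a formula for the real risk of an estimator obtained by selection or averaging. They do not bound the difference between this real risk and the risk of the best submodel. We call this difference the *excess risk*. For the wFIC it can be of order $\sqrt q$, even with two models.

For a single loss, the literature on aggregation gives such bounds. With white noise of variance $\sigma^2$ and unweighted loss, Leung and Barron (2006) combine $M$ least squares fits with excess risk $4\sigma^2\log M$. Dalalyan and Salmon (2012) allow a noise variance matrix $\Sigma$, and obtain $8\|\Sigma\|\log M$ under symmetry, commutation, and positivity conditions. Bellec (2018), improving on Dai, Rigollet, Xia, and Zhang (2014), obtains $60\sigma^2\log M$ in white noise for all affine estimators with operator norm at most one, even against the smallest realized loss. Peng (2026) reviews this work and treats convex combinations as benchmarks. In all these results the estimator is built for the one loss by which it is judged.

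Guarantees for overlapping groups come from a different tradition, that of specialist experts (Freund, Schapire, Singer, and Warmuth, 1997) and multi-group learning; see Blum and Lykouris (2020), Rothblum and Yona (2021), Tosh and Hsu (2022), and, for fast rates, Sun, Chzhen, Ganassali, and Stoltz (2026). There the benchmarks are fixed predictors. Fitted models can be included by holding out data or by paying for the complexity of each model, but either route gives a remainder that grows with the size of the model.

This paper obtains both kinds of guarantee together. One estimator matches the exact risk, squared bias plus variance, of the best fitted model under each of $N$ weight functions. The leading constant is one and the remainder is polylogarithmic. No condition is placed on how the models or the weight functions relate to each other. We know of no earlier result of this kind.

Section 2 reviews the limit experiment, to which all our results refer. Section 3 treats one weight function, and replaces the largest eigenvalue times $\log M$ by a sum of eigenvalues. Section 4 contains the main result, Theorem 2, and its proof. Particular weights are discussed in Section 5 and lower bounds in Section 6. Section 7 records what remains open.

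## 2. THE wFIC AND THE REAL RISK

In the framework of CH (Sects. 4 and 8), the $q$ optional parameters are $\gamma=\gamma_0+\delta/\sqrt n$. The scaled estimator from the wide model converges to $D\sim\mathrm N_q(\delta,K)$, with $K$ positive definite. For a focus parameter $\mu(u)$, submodel $S$ has limiting error
$$\Lambda_0(u)+\omega(u)^{\mathrm t}(\delta-G_SD),\qquad G_S=\pi_S^{\mathrm t}(\pi_SK^{-1}\pi_S^{\mathrm t})^{-1}\pi_SK^{-1},$$
where $\pi_S$ extracts the coordinates in $S$. The variable $\Lambda_0(u)$ has mean zero, is independent of $D$, and is common to all methods. We therefore omit it.

The task is then to estimate $\omega(u)^{\mathrm t}\delta$, with $K$ and $\omega$ known. An *estimator* is a measurable function $f(D,u)$. A *weight function* is a finite measure $W$ for which $A=\int\omega\omega^{\mathrm t}\,\mathrm dW$ is finite. The risk is
$$\mathrm{risk}_W(f,\delta)=\mathrm E\int\{f(D,u)-\omega(u)^{\mathrm t}\delta\}^2\,\mathrm dW(u).$$
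For $f=\omega^{\mathrm t}G_SD$ we write $\mathrm{risk}_W(S,\delta)$; this is formula (13) of CH. For a model average $f=\omega^{\mathrm t}\sum_Sc(S|D)G_SD$ it is their real risk (18). Throughout, $S$ ranges over a given list of $M\ge2$ submodels.

It is convenient to standardize. Put
$$Z=K^{-1/2}D=\theta+\xi,\qquad h(u)=K^{1/2}\omega(u),\qquad H=\int hh^{\mathrm t}\,\mathrm dW,$$
where $\theta=K^{-1/2}\delta$ and $\xi\sim\mathrm N_q(0,I)$. The matrices $P_S=K^{-1/2}G_SK^{1/2}$ and $Q_S=I-P_S$ are orthogonal projections, and Sections 3 and 4 use no other property of them. The estimand is $h^{\mathrm t}\theta$, and model $S$ estimates it by $h^{\mathrm t}P_SZ$. The eigenvalues of $H$ are those of $AK$.

We write $|x|$ for the Euclidean norm and $\|x\|_H^2=x^{\mathrm t}Hx$. Without the truncation of its squared bias term, the wFIC is the unbiased risk estimate
$$\mathrm{wFIC}^0(S)=\|Q_SZ\|_H^2-2\,\mathrm{Tr}(HQ_S)+\mathrm{Tr}\,H.$$

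## 3. THE wFIC AVERAGE FOR ONE WEIGHT FUNCTION

Let $x_S=P_SZ$, and for a probability vector $c$ let $x_c=\sum_Sc_Sx_S$. Let $\hat c$ be a measurable solution of the convex quadratic program
$$\min_c\Big\{\sum_Sc_S\,\mathrm{wFIC}^0(S)-\tfrac12\sum_Sc_S\|x_S-x_c\|_H^2\Big\}.\tag{1}$$
This is the $Q$-aggregation rule of Bellec (2018), written for the weighted loss. The first step of the following proof is also his. What is new is the dependence on the whole spectrum.

**THEOREM 1.** *Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $AK$, with $\lambda_i=0$ for $i>q$, and let $\ell=\lceil\log M\rceil$. The model average $\hat f=h^{\mathrm t}x_{\hat c}$ satisfies, for every $\delta$,*
$$\mathrm{risk}_W(\hat f,\delta)\le\min_S\mathrm{risk}_W(S,\delta)+20(\lambda_1+\cdots+\lambda_\ell).$$

**Proof.** Fix a model $S_0$ and put $\hat V=\sum_S\hat c_S\|x_S-x_{\hat c}\|_H^2$. The derivative of (1) at $\hat c$ toward the vertex $S_0$ is nonnegative, which gives
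$$\sum_S\hat c_S\,\mathrm{wFIC}^0(S)-\hat V\le\mathrm{wFIC}^0(S_0)-\tfrac12\sum_S\hat c_S\|x_S-x_{S_0}\|_H^2.$$
Also $\|x_{\hat c}-\theta\|_H^2=\sum_S\hat c_S\|x_S-\theta\|_H^2-\hat V$. Hence
$$\|x_{\hat c}-\theta\|_H^2-\|x_{S_0}-\theta\|_H^2\le\max_SY_S(H),\tag{2}$$
where $B_S=P_S-P_{S_0}$ has operator norm at most one and
$$Y_S(H)=2\xi^{\mathrm t}HB_SZ-2\,\mathrm{Tr}(HB_S)-\tfrac12\|B_SZ\|_H^2.$$
This expression is linear in $H$. Split $H=H'+H''$, where $H'$ has eigenvalues $(\lambda_i-\lambda_\ell)_+$ and $H''$ has eigenvalues $\min(\lambda_i,\lambda_\ell)$. Completing the square gives $Y_S(H')\le2\xi^{\mathrm t}H'\xi+2\,\mathrm{Tr}\,H'$, so $\mathrm E\max_SY_S(H')\le4\,\mathrm{Tr}\,H'$.

If $\lambda_\ell=0$ we are done. Otherwise put $T=H''B_S/\lambda_\ell$ and $U=TZ$. Then $T$ has operator norm at most one and $\|B_SZ\|_{H''}^2\ge\lambda_\ell|U|^2$. With $t=1/5$,
$$\frac{Y_S(H'')}{10\lambda_\ell}\le\{t\xi^{\mathrm t}U-t\,\mathrm{Tr}\,T-\tfrac12t^2|U|^2\}-0.03|U|^2.$$
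The change of variables $\xi\mapsto\xi-tU$ shows that the exponential of the term in braces has mean
$$\frac{e^{-t\,\mathrm{Tr}\,T}}{\det(I-tT)}=\exp\Big\{\sum_{k\ge2}\frac{t^k\,\mathrm{Tr}(T^k)}k\Big\}\le\exp(0.025\|T\|_F^2),$$
where $\|\cdot\|_F$ is the Frobenius norm. Furthermore,
$$\mathrm E\,e^{-0.03|U|^2}\le\det(I+0.06\,T^{\mathrm t}T)^{-1/2}\le\exp(-0.028\|T\|_F^2).$$
By the Cauchy–Schwarz inequality, $\mathrm E\exp\{Y_S(H'')/(20\lambda_\ell)\}\le1$. Jensen's inequality then gives $\mathrm E\max_SY_S(H'')\le20\lambda_\ell\log M$. The result follows from (2) and $\mathrm{Tr}\,H'+\ell\lambda_\ell=\lambda_1+\cdots+\lambda_\ell$. ∎

**Remark 1.** For $A=K^{-1}$, the case that CH connect with the AIC, the bound is at most $20\lceil\log M\rceil$. It is $O(\log\log M)$ when $\lambda_i=1/i$, and it does not grow with $M$ for a single focus parameter.

## 4. ONE ESTIMATOR FOR MANY WEIGHT FUNCTIONS

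Let $W_1,\ldots,W_N$ be weight functions, with matrices $A_g$ and $H_g$. Put $\nu=\sum_gW_g$, $w_g=\mathrm dW_g/\mathrm d\nu$, and $w=(w_1,\ldots,w_N)$.

We use two scales. The first, $\rho_g$, is any positive upper bound for the largest eigenvalue of $A_gK$. The second allows the model to change with the pattern of weights. It is any number $\rho_g^*\ge\rho_g$ such that
$$\int\sum_Sc(S|w(u))\{h(u)^{\mathrm t}Q_Sv\}^2\,\mathrm dW_g(u)\le\rho_g^*|v|^2\tag{3}$$
for all $v\in\mathbb R^q$ and all probability vectors $c(\cdot|w)$ depending measurably on $w$. Section 5 gives cases where $\rho_g^*=\rho_g$ is allowed.

**THEOREM 2.** *In the experiment of Section 2, take any $M\ge2$ submodels and any $N\ge1$ weight functions.*

*(a) There is an estimator $f$ such that, for every $\delta$ and every $g$,*
$$\mathrm{risk}_{W_g}(f,\delta)\le\min_S\mathrm{risk}_{W_g}(S,\delta)+71\rho_g\log(MN)\sqrt{\log(MNq)}.$$

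*(b) There is an estimator $f^*$ such that, for every $\delta$ and every $g$,*
$$\mathrm{risk}_{W_g}(f^*,\delta)\le\min_S\mathrm{risk}_{W_g}(S,\delta)+12\rho_g^*\log(MN).$$

The proof treats the pair $(g,S)$ as a random label, which carries information at most $L=\log(MN)$. We add noise to the data gradually and measure how fast this information is lost. An estimate is formed from the noisier data, and the added noise is then averaged out.

These ingredients have predecessors. The relation between information and squared error is that of Guo, Shamai, and Verdú (2005). Spreading an information budget along a path is the idea behind progressive mixtures (Catoni, 2004). The averaging step is bootstrap smoothing (Efron, 2014), and the reweighting of labels at each focus is that of specialist experts. The main new step is Lemma 4. It controls the disagreement between the candidates that is caused by the added noise, without reference to their variances.

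### 4.1. Reduction to a Bayes Problem

Let $r_g$ stand for $\rho_g$ in (a) and for $\rho_g^*$ in (b). Write estimators as $f=h(u)^{\mathrm t}Z-\phi(Z,u)$, and call $\phi$ *regular* if $|\phi(z,u)|\le\mathrm{const}\cdot|h(u)|(1+|z|)$. For a label $j=(g,S)$ put
$$m_j(u)=w_g(u)/r_g,\qquad a_j(u)=Q_Sh(u).$$
Give $(\theta,J)$ a prior with finite support, independent of $\xi$, where $J$ is the label. The prior mean of the scaled risk difference $\{\mathrm{risk}_{W_g}(f,\delta)-\mathrm{risk}_{W_g}(S,\delta)\}/r_g$ is $\int e\,\mathrm d\nu$, where
$$e(u)=\mathrm E\,m_J\{(h^{\mathrm t}\xi-\phi)^2-(h^{\mathrm t}\xi-a_J^{\mathrm t}Z)^2\}.\tag{4}$$

**LEMMA 1.** *Suppose that for every such prior some regular $\phi$ has $\int e\,\mathrm d\nu\le C$. Then one estimator has scaled risk difference at most $C$ for all $\theta$, $g$, and $S$.*

**Proof.** Let $\Phi_i(\phi)$ be the scaled risk difference at $i=(\theta,g,S)$. It is convex on $L^2(\mathrm N_q(0,I)\otimes\nu)$, and lower semicontinuous by Fatou's lemma. The sets $\{\Phi_i\le C+\varepsilon\}$, with $\varepsilon>0$, are therefore weakly closed.

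Any finite number of them have a common point. Indeed, for finitely many $i$, consider the convex set of vectors that dominate $(\Phi_i(\phi))_i$ for some regular $\phi$. If it missed the orthant $\{x_i<C+\varepsilon\text{ for all }i\}$, a separating hyperplane would give a prior contradicting the assumption.

Finally, the constraints at $\theta=0$, one for each $g$, together bound the norm of $\phi$. By weak compactness all the sets have a common point. ∎

### 4.2. Some Preliminary Results

Fix the prior and discard labels of probability zero. Let $Z_\tau$ be $Z$ plus an independent standard Brownian motion at time $\tau$. Let $p_j(y)$ be the joint density of $Z_\tau=y$ and $J=j$, and put
$$p=\sum_jp_j,\qquad s_j=\nabla\log p_j,\qquad s=\nabla\log p,\qquad v_j=s_j-s.$$
Inside expectations, functions of $y$ are evaluated at $Z_\tau$. All these densities are finite normal mixtures with variance $(1+\tau)I$. Their scores and the derivatives of the scores grow at most polynomially, which justifies the differentiations and integrations by parts below.

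Differentiating the mixtures gives
$$\mathrm E(\xi|Z_\tau,J)=-s_J,\qquad\mathrm E(Z|Z_\tau,J)=Z_\tau+\tau s_J,\qquad\mathrm E(\xi|Z_\tau)=-s.\tag{5}$$
It also gives $\nabla s=(1+\tau)^{-2}\mathrm{Var}(\theta|Z_\tau)-(1+\tau)^{-1}I$, and the same formula given $J$. Thus
$$\nabla s\ge-I/(1+\tau),\qquad\nabla s_j\ge-I/(1+\tau).\tag{6}$$

If $p$ and $pF$ both solve the heat equation $\partial_\tau=\frac12\Delta$, integration by parts yields
$$\frac{\mathrm d}{\mathrm d\tau}\int p\,\Psi(F)\,\mathrm dy=-\frac12\int p\,\Psi''(F)|\nabla F|^2\,\mathrm dy.\tag{7}$$
Take $F=p_j/p$ and $\Psi(x)=x\log x$, and sum over $j$. The conditional entropy of $J$ given $Z_\tau$ is seen to have derivative $\frac12\mathcal I(\tau)$, where $\mathcal I(\tau)=\mathrm E|v_J|^2$. This entropy stays in $[0,L]$, so
$$\int_0^\infty\mathcal I(\tau)\,\mathrm d\tau\le2L.\tag{8}$$

Now fix $u$ and write $\mathrm E_u(\cdot)=\mathrm E(m_J\,\cdot)$. If $m_J=0$ almost surely, we take $\phi=0$ and this $u$ contributes nothing. Otherwise put
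$$c_j(y)=\frac{m_jp_j(y)}{\sum_lm_lp_l(y)},\qquad\bar a=\sum_jc_ja_j,\qquad b_j=a_j-\bar a,\qquad V(\tau)=\mathrm E_u|b_J|^2.$$
A bar always denotes the average with weights $c_j$, which is the conditional mean given $Z_\tau$ under $\mathrm E_u$. Define also
$$\psi_j=-\mathrm{div}(p_jb_j)/p_j=-b_j^{\mathrm t}s_j+\mathrm{div}\,\bar a.$$
Since $\sum_jm_jp_jb_j=0$, we have $\bar\psi=0$. For the smooth functions $F_j$ used below, integration by parts gives
$$\mathrm E_u(F_J\psi_J)=\mathrm E_u(b_J^{\mathrm t}\nabla F_J).\tag{9}$$

**LEMMA 2.** *The function $V$ is nondecreasing, and*
$$\mathrm E_u\psi_J^2\le\frac V{1+\tau}+\min(V',\Gamma_1),\qquad\text{where }\Gamma_1=\mathrm E_u\sum_lc_l(b_l^{\mathrm t}v_J)^2.$$

**Proof.** Let $\nabla b_j=-\nabla\bar a$ denote the Jacobian matrix. By (9),
$$\mathrm E_u\psi_J^2=-\mathrm E_u\{b_J^{\mathrm t}(\nabla s_J)b_J+s_J^{\mathrm t}(\nabla b_J)b_J+b_J^{\mathrm t}\nabla\,\mathrm{div}\,b_J\}.$$
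Integrating the middle term by parts cancels the last term and leaves the Bochner identity
$$\mathrm E_u\psi_J^2=-\mathrm E_u\,b_J^{\mathrm t}(\nabla s_J)b_J+\mathrm E_u\mathrm{Tr}\{(\nabla\bar a)^2\}.$$
By (6), the first term is at most $V/(1+\tau)$.

We bound the second term in two ways. We have $V=\mathrm E_u|a_J|^2-\mathrm E_u|\bar a|^2$. Applying (7) to $\sum_jm_jp_j$ and the components of $\bar a$, with $\Psi(x)=x^2$, gives $V'=\mathrm E_u\|\nabla\bar a\|_F^2$. This proves the monotonicity and the first bound. Next, $\nabla\bar a=\sum_jc_jb_jv_j^{\mathrm t}$, so
$$\mathrm{Tr}\{(\nabla\bar a)^2\}=\sum_{j,l}c_jc_l(b_l^{\mathrm t}v_j)(b_j^{\mathrm t}v_l)\le\sum_{j,l}c_jc_l(b_l^{\mathrm t}v_j)^2,$$
which proves the second. ∎

Put $k_j=h+\tau a_j$ and $\eta=a_J^{\mathrm t}Z-h^{\mathrm t}\xi$. By (5), $\mathrm E(\eta|Z_\tau,J)=R_J$, where
$$R_j(y)=a_j^{\mathrm t}y+k_j^{\mathrm t}s_j(y).$$
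Define
$$X(\tau)=\mathrm E_uR_J^2,\qquad\Gamma(\tau)=\mathrm E_u(k_J^{\mathrm t}v_J)^2.$$
The function $X$ is nonincreasing, by the Markov property of $Z_\tau$ and Jensen's inequality.

**LEMMA 3.** *Let $F$ grow at most linearly, and let $\phi(Z)=\mathrm E\{F(Z_\tau)|Z\}$. With $\Delta=F(Z_\tau)-a_J^{\mathrm t}Z_\tau$,*
$$e(u)\le\mathrm E_u(\Delta^2+2\Delta R_J)=\mathrm E_u(F+k_J^{\mathrm t}s_J)^2-X.$$

**Proof.** By (4), $e=\mathrm E_u\{(\phi-a_J^{\mathrm t}Z)^2+2(\phi-a_J^{\mathrm t}Z)\eta\}$. The candidates are linear, so $\phi-a_J^{\mathrm t}Z=\mathrm E(\Delta|\theta,J,\xi)$. Jensen's inequality gives $e\le\mathrm E_u(\Delta^2+2\Delta\eta)$. Now condition on $(Z_\tau,J)$. ∎

**LEMMA 4.** *For $0\le\tau\le1/8$,*
$$V(\tau)\le9\Big\{X(\tau)+\int_0^1\Gamma(t)\,\mathrm dt\Big\}.$$

**Proof.** At any time $t$ we have $R_j-k_j^{\mathrm t}v_j=a_j^{\mathrm t}(y+ts)+h^{\mathrm t}s$. Using $\bar\psi=0$, (9), $\bar b=0$, and (6),
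$$\mathrm E_u\{(R_J-k_J^{\mathrm t}v_J)\psi_J\}=\mathrm E_u\,b_J^{\mathrm t}(I+t\nabla s)a_J=\mathrm E_u\,b_J^{\mathrm t}(I+t\nabla s)b_J\ge\frac V{1+t}.$$
The Cauchy–Schwarz inequality and Lemma 2 therefore give
$$\frac{V^2}{(1+t)^2}\le2(X+\Gamma)\Big(\frac V{1+t}+V'\Big).$$
We may assume $V(\tau)>0$. Then $V$, and hence $X+\Gamma$, is positive on $[\tau,1]$, and the last inequality reads
$$-\frac{\mathrm d}{\mathrm dt}\,\frac1{(1+t)V}\ge\frac1{2(1+t)^3(X+\Gamma)}.$$
Integrate over $[\tau,1]$ and use the Cauchy–Schwarz inequality again:
$$\frac1{V(\tau)}\ge\frac{\{\int_\tau^1(1+t)^{-3/2}\,\mathrm dt\}^2}{2\int_\tau^1(X+\Gamma)\,\mathrm dt}.$$
The numerator is at least $2/9$, which is its value at $\tau=1/8$. Since $X$ is nonincreasing, the result follows. ∎

### 4.3. Proof of Part (a)

Apply Lemma 3 with $F=-\sum_jc_jk_j^{\mathrm t}s_j$, which gives a regular $\phi$. Then
$$F+k_j^{\mathrm t}s_j=\Big(k_j^{\mathrm t}v_j-\sum_lc_lk_l^{\mathrm t}v_l\Big)+\tau b_j^{\mathrm t}s,$$
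so that
$$e(u)\le2\Gamma+2\tau^2\,\mathrm E_u(b_J^{\mathrm t}s)^2-X.\tag{10}$$

Let $\zeta$ be the largest value of $|(a_j-a_l)^{\mathrm t}s|/|a_j-a_l|$ over pairs with $a_j\ne a_l$, or zero if there is no such pair. Writing a variance in terms of pairwise differences gives
$$\sum_jc_j(b_j^{\mathrm t}s)^2\le\zeta^2\sum_jc_j|b_j|^2.$$
Moreover $\sum_jc_j|b_j|^2\le|h|^2$. With $L'=\log(MNq)$ it follows that
$$\mathrm E_u(b_J^{\mathrm t}s)^2\le8L'V+\kappa,\qquad\kappa=|h|^2\,\mathrm E_u(\zeta^2-8L')_+.\tag{11}$$

For a unit vector $x$, (5) and Jensen's inequality give $\mathrm E\exp\{(x^{\mathrm t}s)^2/4\}\le\sqrt2$. There are at most $M^2/2$ directions in $\zeta$, so $\mathrm E\exp(\zeta^2/4)\le M^2$. Since $t_+\le2e^{t/4}$, we obtain $\mathrm E(\zeta^2-8L')_+\le2/(Nq)^2$. Using $m_J\le\sum_gw_g/\rho_g$,
$$\int\kappa\,\mathrm d\nu\le\frac2{(Nq)^2}\sum_g\frac{\mathrm{Tr}\,H_g}{\rho_g}\le2.\tag{12}$$

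Let $\tau_1=1/(12\sqrt{L'})$, which is below $1/8$ because $L'\ge\log2$. For $\tau\le\tau_1$, Lemma 4 gives $16\tau^2L'V\le X+\int_0^1\Gamma\,\mathrm dt$. The term $X$ now cancels when (11) is inserted in (10), leaving
$$e(u)\le2\Gamma(\tau)+\int_0^1\Gamma(t)\,\mathrm dt+\kappa/32.\tag{13}$$

For $j=(g,S)$ we have $k_j^{\mathrm t}v_j=h^{\mathrm t}(I+\tau Q_S)v_j$, and $v_j$ does not depend on $u$. Hence $\int\Gamma(\tau)\,\mathrm d\nu\le(1+\tau)^2\mathcal I(\tau)$. Integrate (13) over $u$, average over $\tau\in[0,\tau_1]$, and use (8) and (12). For some $\tau$ in this interval,
$$\int e\,\mathrm d\nu\le\frac{4(9/8)^2L}{\tau_1}+8L+\frac1{16}\le71L\sqrt{L'}.$$
Lemma 1 completes the proof. ∎

### 4.4. Proof of Part (b)

This time take $F(y)=\bar a^{\mathrm t}y$, which also gives a regular $\phi$. Then $\Delta=-d_J$, where $d_j=b_j^{\mathrm t}y$ and $\bar d=0$. Put $U=\mathrm E_ud_J^2$. From $\bar d=\bar\psi=0$ and (9),
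$$-\mathrm E_u(d_Jb_J^{\mathrm t}s_J)=\mathrm E_u(d_J\psi_J)=\mathrm E_u(a_J^{\mathrm t}Z_\tau\,\psi_J)=V.\tag{14}$$
Lemma 2 then gives $V^2\le U(V+\Gamma_1)$, and hence $V\le U+\sqrt{U\Gamma_1}$.

Write $k_j=(h+\tau\bar a)+\tau b_j$. Lemma 3, (14), and $\bar d=0$ yield
$$e(u)\le-U+2\tau V-2\,\mathrm E_u\{d_J(h+\tau\bar a)^{\mathrm t}v_J\}.$$
Put $\Gamma_0=\mathrm E_u(h^{\mathrm t}v_J)^2$ and $\Gamma_2=\mathrm E_u(\bar a^{\mathrm t}v_J)^2$. For $\tau<1/2$ we obtain
$$e(u)\le-(1-2\tau)U+2\sqrt U\big(\sqrt{\Gamma_0}+\tau\sqrt{\Gamma_1}+\tau\sqrt{\Gamma_2}\big)\le\frac{\{\sqrt{\Gamma_0}+\tau\sqrt{2(\Gamma_1+\Gamma_2)}\}^2}{1-2\tau}.$$

Here $\Gamma_1+\Gamma_2=\mathrm E_u\sum_lc_l(a_l^{\mathrm t}v_J)^2$. For fixed $y$, the weights $c_l$ depend on $u$ only through $w(u)$. Thus (3) gives $\int(\Gamma_1+\Gamma_2)\,\mathrm d\nu\le\mathcal I(\tau)$. Also $\int\Gamma_0\,\mathrm d\nu\le\mathcal I(\tau)$, because $\rho_g^*\ge\rho_g$. By Minkowski's inequality,
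$$\frac{1-2\tau}{(1+\sqrt2\tau)^2}\int e\,\mathrm d\nu\le\mathcal I(\tau).$$
The factor on the left has integral $2^{-1/2}-\log(1+2^{-1/2})>1/6$ over $[0,1/2]$. By (8), some $\tau$ therefore has $\int e\,\mathrm d\nu\le12L$, and Lemma 1 applies. ∎

## 5. CHOICE OF WEIGHTS

### 5.1. When the Two Scales Agree

If $w(u)$ takes at most $k$ values outside a $W_g$-null set, we may take $\rho_g^*=k\rho_g$. This follows by bounding (3) separately on each level set of $w$. In particular, $\rho_g^*=\rho_g$ is allowed for one weight function and for disjoint strata.

It is also allowed, for arbitrary overlapping weights, when $K$ is diagonal and each focus involves one coordinate of $\delta$. In that case $Q_Sh(u)$ is either $h(u)$ or zero.

Finally, $\rho_g^*=M\rho_g$ is always allowed. For a bounded number of models, part (b) therefore gives excess risk of order $\rho_g\log(2N)$, with no further assumption.

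### 5.2. Gliding Covariate Windows

CH (Sect. 6.3) suggest ranking the models inside a moving window. Theorem 2 handles all positions and widths of the window together, in finite samples.

**COROLLARY 1.** *Let $Y\sim\mathrm N_n(\mu,\sigma^2I)$ with $\sigma$ known, and let $\hat\mu_S$ be the least squares fits on $M\ge2$ given linear subspaces. There is one estimator $\hat\mu$ such that*
$$\mathrm E\sum_{i=1}^nw_i(\hat\mu_i-\mu_i)^2\le\min_S\mathrm E\sum_{i=1}^nw_i(\hat\mu_{S,i}-\mu_i)^2+71\sigma^2\{\log(Mn^3)\}^{3/2}$$
*for every $\mu\in\mathbb R^n$ and every unimodal sequence $w_1,\ldots,w_n$ in $[0,1]$.*

**Proof.** Take $Z=Y/\sigma$ and $q=n$, and let $h(i)$ be $\sigma$ times the $i$th unit vector. Apply part (a) to the counting measures on the at most $n^2$ intervals of indices, with $\rho_g=\sigma^2$. A unimodal sequence satisfies $w_i=\int_0^1I\{w_i>t\}\,\mathrm dt$, and each level set is an interval or empty. Integrate the inequality for a fixed $S$ over $t$, and then minimize over $S$. ∎

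## 6. LIMITS ON PERFORMANCE

Throughout this section $K=I$, and the foci are the coordinates $\delta_1,\ldots,\delta_q$.

### 6.1. Selection and Ordinary Averaging

Let the list consist of the narrow and the wide model, let $A=I$, and let $|\delta|^2=q$. Both models have risk $q$. The wFIC selects the narrow one when $|D|^2<2q$, so its excess risk is
$$\mathrm E\big[(q-|\xi|^2)\,I\{2\delta^{\mathrm t}\xi+|\xi|^2-q<0\}\big]=\{1+o(1)\}\sqrt{q/(3\pi)}$$
as $q\to\infty$, by the central limit theorem and uniform integrability. The bound of Theorem 1 is 20. This weakness of selection rules is known; see Bellec (2018, Sect. 3).

For several weight functions, averaging with model weights in $[0,1]$ that do not depend on the focus is also insufficient. Keep the same two models and split the coordinates into two equal strata. Let $\delta$ vanish on the first and tend to infinity on the second. Bounded risk on the second stratum forces the weight of the wide model to one in probability. The risk on the first then tends to $q/2$, whereas the best model there has risk zero.

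### 6.2. Lower Bounds for All Estimators

**PROPOSITION 1.** *(a) Give focus $i$ the weight $\lambda_i$, where $\lambda_1\ge\cdots\ge\lambda_q\ge0$. For $1\le m\le q$, let the list consist of the $M=2^m$ subsets containing $\{m+1,\ldots,q\}$. Every estimator has maximal excess risk at least $(\lambda_1+\cdots+\lambda_m)/15$.*

*(b) Let the list consist of the narrow and the wide model. Take as weight functions the $q$ unit point masses and their sum, so that $N=q+1$. If an estimator has excess risk at most $\sqrt q$ under the sum for all $\delta$, then its maximal excess risk under some point mass is at least $\frac14\log q-2$.*

**Proof.** (a) The best risk is $\sum_{i\le m}\lambda_i\min(\delta_i^2,1)+\sum_{i>m}\lambda_i$. Take independent priors, $\mathrm N(0,16)$ for $i\le m$ and $\mathrm N(0,t)$ for $i>m$, and let $t\to\infty$. The contribution of the last coordinates to the Bayes excess risk tends to zero. With $\varphi$ the standard normal density, coordinate $i\le m$ contributes $\lambda_i$ times
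$$\tfrac{16}{17}-\mathrm E\min(\delta_i^2,1)=\mathrm E(1-\delta_i^2)_+-\tfrac1{17}\ge\tfrac13\varphi(\tfrac14)-\tfrac1{17}>\tfrac1{15}.$$

(b) We use the argument of Brown and Low (1996); see also Cai, Low, and Zhao (2007). At $\delta=0$, some coordinate has $\mathrm E_0f(D,i)^2\le q^{-1/2}$. Move that coordinate of $\delta$ to $t=(\frac12\log q)^{1/2}$. The likelihood ratio has second moment $e^{t^2}=\sqrt q$, so the Cauchy–Schwarz inequality gives $|\mathrm E_\delta f(D,i)|\le1$. The risk at this focus is then at least $(t-1)_+^2\ge t^2/2-1$, whereas the wide model has risk one. ∎

Part (a) shows that Theorem 1 has the right worst-case order for every spectrum. Taking $\lambda_i=1$, both examples have $\rho_g=\rho_g^*=1$. Hence both $\log M$ and $\log N$ are needed, and the order of Theorem 2(b) cannot be improved in general. Part (b) also shows that the eigenvalue sum of Theorem 1 cannot be kept for many weight functions at once.

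## 7. CONCLUDING COMMENTS

In the Gaussian experiment with known variance matrix, the user need not decide in advance which of a finite family of weight functions matters. One estimator serves them all, at a cost that is small whenever the best risk, in units of $\rho_g$, is large compared with $\{\log(MNq)\}^{3/2}$. The proof of Theorem 2 uses only that $Q_S$ is symmetric with norm at most one. It therefore also covers ridge and spline smoothers with symmetric smoothing matrices.

Some questions are left open. In terms of $\rho_g$ alone, a factor $\{\log(MNq)\}^{1/2}$ separates the upper bound from the lower bounds, and we do not know whether it is needed. The numerical constants are not claimed to be sharp. The estimators of Theorem 2 come from a compactness argument, and we have no efficient algorithm for them, in contrast to the quadratic program (1).

Our results are exact for the normal linear model with known variance. For generalized linear models they concern the limit experiment, as does the performance analysis of CH. We have not studied the effect of estimating $K$ and $\omega$ on the estimators of Theorem 2.
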